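# Rigidity of Primal Subgradient Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

A primal subgradient method turns each subgradient $u$ into a direction $Au$ and moves by nonnegative combinations of these directions. We classify the fixed maps $A:B^*\to B$ for which such a method can work, in every real Banach space $B$ of dimension at least three. No regularity of $A$ is assumed. The subgradients are supplied by an oracle, and the stepsizes may depend on the whole problem.

Unless $A$ is a positive definite linear operator up to a rescaling of its values, the method stalls on a maximum of four linear functionals. Reaching a minimizer of every solvable problem, even as a weak accumulation point, is equivalent to having a uniform rate and to coercivity of that operator. Hence $B$ must be isomorphic to a Hilbert space, and for steepest descent it must be isometric to one. For a coercive operator in infinite dimensions, the best worst-case error after $n$ steps lies between constant multiples of $n^{-1/2+\gamma_e/\pi}$ and $n^{-1/2+\gamma/\pi}$, where $\gamma$ is the angle of the operator and $\gamma_e$ its essential angle.

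In uniformly convex and uniformly smooth non-Hilbert spaces of dimension at least three, two further schemes fail: normalized steepest descent with fixed momentum and regular stepsizes, and the dual step followed by metric projection with nonincreasing stepsizes.

Keywords: Banach spaces, subgradient methods, steepest descent, metric projection, characterizations of Hilbert space, sectorial operators.

Mathematics Subject Classification: 90C25, 90C48, 46C15, 47B44.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

where $C$ is a closed convex subset of a real Banach space $B$ and $f:B\to\mathbb R$ is continuous and convex. Throughout, the solution set $S$ is nonempty and $\partial f$ is bounded on bounded sets. The optimal value is $f^*$. We write $\langle\cdot,\cdot\rangle$ for the pairing of $B^*$ with $B$, and $J$, $J^*$ for the normalized duality mappings of $B$, $B^*$.

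In a Hilbert space, (1.1) is solved by Polyak's method [15], which subtracts a multiple of a subgradient and projects onto $C$. Alber, Iusem and Solodov [1] studied uniformly convex and uniformly smooth spaces by means of the iteration

$$x^{i+1}=\pi_C\Big[Jx^i-\alpha_i\frac{u^i}{\|u^i\|}\Big],\qquad u^i\in\partial f(x^i), \tag{1.2}$$

a form of mirror descent [13]. Here $\pi_C:B^*\to C$ is the generalized projection, which equals $J^*$ when $C=B$. They proved that, for suitable stepsizes, the iterates are bounded and have a weak accumulation point in $S$.

Iteration (1.2) departs from Polyak's method in two ways. The subgradients are added up in $B^*$ before being mapped to $B$, and the metric projection $P_C$ is abandoned. The authors of [1] regard $P_C$ as ill suited to the purpose, and remark that the corresponding convergence properties are not known for it. We ask whether these departures are forced. The immediate alternatives are

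$$x^{i+1}=P_C\Big[x^i-\alpha_i\frac{J^*u^i}{\|u^i\|}\Big] \tag{1.3}$$

and

$$x^{i+1}=P_C\Big[J^*\Big(Jx^i-\alpha_i\frac{u^i}{\|u^i\|}\Big)\Big]. \tag{1.4}$$

A failure of (1.3) might be blamed on the map $J^*$ or on the stepsizes. For $C=B$ we therefore study a much larger class. A *rule* is an arbitrary map $A:B^*\to B$ with $A0=0$, and we allow all sequences

$$x^i=x^0-\sum_{j<i}\alpha_{ij}Au^j,\qquad u^j\in\partial f(x^j),\quad \alpha_{ij}\ge0 . \tag{1.5}$$

This covers steepest descent in any norm, as well as preconditioned, clipped, quantized and sign subgradients. The coefficients cover line searches, inertial terms in $B$ and Cesàro averaging. They may be chosen with full knowledge of $f$.

For $\dim B\ge3$ we prove the following.

1. A rule can solve all polyhedral problems if and only if it is a positive definite linear operator, up to a rescaling of its values (Theorem 3.1).
2. A rule can always produce a weak accumulation point in $S$ if and only if this operator is coercive. The same condition characterizes strong convergence and the existence of a uniform rate. Such a rule exists exactly when $B$ is isomorphic to a Hilbert space (Theorem 3.2).
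3. For coercive rules in infinite dimensions, asymmetry affects the exponent of the rate (Theorem 3.4). For example, if every subgradient in a complex Hilbert space is rotated by an angle $\gamma\in[0,\pi/2)$, the best possible error has exact order $n^{-1/2+\gamma/\pi}$.

We also treat two schemes outside the class (1.5), in the spaces considered in [1] and under the stepsize restrictions stated below. They are momentum in $B^*$ with a fixed parameter (Theorem 3.6) and iteration (1.4) (Theorem 4.1).

The closest earlier work known to us concerns particular rules. Karimireddy, Rebjock, Stich and Jaggi [10] showed that sign descent can stall on a nonsmooth convex function for all stepsizes, because a linear functional is conserved. The traps of Section 2 abstract their argument. Parshakova et al. [14] give counterexamples for the spectral norm with momentum. Cheng, Levy and Duchi [4] study the geometries in which linear preconditioning is inferior to mirror descent. Our Corollary 3.3 is a relative of the Blaschke–Kakutani characterization of Hilbert space [9]. For the rates we combine the classical chain of affine functionals [13] with frequency-domain positivity, a standard device of control theory whose use in optimization is described in [12]. We know of no earlier classification of arbitrary rules, or earlier appearance of the exponent $1/2-\gamma/\pi$ in this setting.

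## 2. Preliminary results

**Definition 2.1.** An unconstrained *problem* consists of a functional $f$ as in Section 1, a starting point $x^0$, and an *oracle*, that is, a selection of $\partial f$. An *$A$-sequence* is a sequence (1.5) whose subgradients are given by the oracle. We put

$$E_n(A)=\sup\ \inf\ \frac{f(x^n)-f^*}{L\,\operatorname{dist}(x^0,S)} .$$

The infimum is over $A$-sequences. The supremum is over problems in which $f$ is Lipschitz, with constant $L$, and $x^0\notin S$.

An $A$-sequence may return to any of its earlier terms. Thus $E_n(A)\le1$, and it makes no difference whether the last or the best iterate is used.

**Definition 2.2.** A rule $A$ is *linearizable* if there is a linear map $T:B^*\to B$ such that, for each $u\neq0$, we have $\langle u,Tu\rangle>0$ and $Au$ is a positive multiple of $Tu$. It is *coercive* if, in addition, $\langle u,Tu\rangle\ge c\|u\|^2$ for some $c>0$.

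The map $T$ is then unique up to a positive factor. We split its bilinear form into symmetric and skew parts,

$$\langle v,Tw\rangle=(v,w)+\omega(v,w),\qquad |v|^2=(v,v).$$

We call $v$ and $w$ *$T$-orthogonal* if $\langle v,Tw\rangle=\langle w,Tv\rangle=0$. For a nonzero subspace $F\subset B^*$, define $\gamma(F)\in[0,\pi/2]$ by

$$\tan\gamma(F)=\sup\{\omega(v,w): v,w\in F,\ |v|=|w|=1\}.$$

The *angle* of $A$ is $\gamma=\gamma(B^*)$. In infinite dimensions, its *essential angle* $\gamma_e$ is the infimum of $\gamma(F)$ over closed subspaces of finite codimension.

For $U=v+\mathrm iw$ in the complexification of $F$, put $|U|^2=|v|^2+|w|^2$. Then

$$\langle\overline U,TU\rangle=|U|^2+2\mathrm i\,\omega(v,w),\qquad |\arg\langle\overline U,TU\rangle|\le\gamma(F), \tag{2.1}$$

and $\gamma(F)$ is the least angle with this property.

**Example 2.3.** Regard an infinite-dimensional complex Hilbert space as a real one. The rule $Au=e^{\mathrm i\theta}u$, with $0\le\theta<\pi/2$, is coercive and has $\gamma=\gamma_e=\theta$.

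We use four known results.

**Lemma 2.4.**

1. *(Fundamental theorem of projective geometry, [5].) An injective map between the projective spaces of two real vector spaces that preserves collinearity, and whose image is not contained in a line, is induced by an injective linear map.*
2. *(Stampacchia, see [11, Chapter II].) Let $b$ be a bounded coercive bilinear form on a Hilbert space, $K$ a nonempty closed convex set, and $x^0$ a point. There is a unique $x\in K$ with $b(x-x^0,y-x)\ge0$ for all $y\in K$.*
3. *(Benítez, Fernández and Soriano [3].) A real normed space of dimension at least three that is not an inner product space contains points $b_0,b_1,b_2$ whose convex hull contains no minimizer of $\sum_k\|\cdot-b_k\|$.*
4. *(James [8].) A smooth real Banach space of dimension at least three that is not a Hilbert space contains $h,w$ with $\langle Jh,w\rangle=0$ and $\langle Jw,h\rangle\ne0$.*

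**Lemma 2.5.** *If $A$ is linearizable, then $T$ is bounded, and the following hold.*

1. *If $A$ is coercive, then $T$ is an isomorphism, $B$ is isomorphic to a Hilbert space, and $\gamma<\pi/2$.*
2. *If $A$ is not coercive, then $B$ is infinite-dimensional, and every closed subspace $Y\subset B^*$ of finite codimension satisfies*

$$\inf_{0\ne u\in Y}\frac{|u|}{\|u\|}=0,\qquad \inf_{0\neq u\in Y}\frac{\langle u,Tu\rangle}{\|u\|\,\|Tu\|}=0. \tag{2.2}$$

**Proof.** Suppose $u_n\to0$ and $Tu_n\to z$. Taking limits in $\langle u_n+tv,T(u_n+tv)\rangle\ge0$ gives $t\langle v,z\rangle+t^2|v|^2\ge0$ for all $t$ and $v$. Hence $z=0$, and $T$ is bounded by the closed graph theorem.

In the coercive case, $|\cdot|$ is an equivalent Hilbert norm on $B^*$, and $\tan\gamma\le\|T\|/c$. The map $T$ is bounded below, and no nonzero functional annihilates its range. This proves (1).

In finite dimensions coercivity is automatic. If the first infimum in (2.2) were positive, then $Y$, and hence $B^*$, would be complete under $|\cdot|$. The open mapping theorem would make $A$ coercive.

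For the second infimum, fix $v\in Y$ with $|v|=1$. Choose $u\in Y$, $T$-orthogonal to $v$, with $\|u\|=1$ and $\delta=|u|$ small. Then $w=u+\delta v$ satisfies

$$\langle w,Tw\rangle=2\delta^2,\qquad \|w\|\ge1-\delta\|v\|,\qquad \|Tw\|\ge\frac{\langle v,Tw\rangle}{\|v\|}=\frac{\delta}{\|v\|}.$$

The required quotient therefore tends to zero with $\delta$. $\square$

A *trap* for $A$ consists of $u_1,u_2,u_3\in B^*$, not necessarily distinct, and a nonzero $\varphi\in\operatorname{conv}\{u_1,u_2,u_3\}$ such that

$$\langle\varphi,Au_k\rangle\le0,\qquad k=1,2,3. \tag{2.3}$$

The classification rests on the next lemma.

**Lemma 2.6.** *If $\dim B\ge3$, every rule without a trap is linearizable.*

**Proof.** Taking $u_1=u_2=u_3=\varphi=u$ shows that $\langle u,Au\rangle>0$ for $u\ne0$. In Steps 1–4 we fix a three-dimensional subspace $F\subset B^*$.

*Step 1: signs.* Let $0\ne\varphi\in F$. The convex cone generated by $\{u\in F:\langle\varphi,Au\rangle\le0\}$ does not contain $\varphi$. Otherwise Carathéodory's theorem for cones would give a trap, after a positive rescaling of $\varphi$. Hence this cone lies in a half-space $\{\ell\le0\}$, where $\ell$ is a nonzero linear form on $F$.

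The same argument for $-\varphi$ puts $\{u\in F:\langle\varphi,Au\rangle\ge0\}$ in a half-space $\{\ell'\ge0\}$. No $u$ can satisfy $\ell(u)>0>\ell'(u)$, so $\ell'$ is a positive multiple of $\ell$. Thus, for $u\in F$,

$$\ell(u)\neq0\quad\Longrightarrow\quad \ell(u)\,\langle\varphi,Au\rangle>0. \tag{2.4}$$

In particular, $\langle\varphi,Au\rangle=0$ implies $\ell(u)=0$. It follows that $u\mapsto Au|_F$ sends bases of $F$ to bases of $F^*$.

*Step 2: orientation.* Use a basis $e_1,e_2,e_3$ of $F$ and its image to identify $F$ and $F^*$ with $\mathbb R^3$. Write $[\cdot,\cdot,\cdot]$ for the determinant. For $u\neq0$, let $a(u)$ be $Au|_F$ scaled to Euclidean length one.

Given independent $u,v$, apply (2.4) to the element $\varphi=[a(u),a(v),\cdot]$ of $F^{**}=F$. Its form $\ell$ vanishes at $u$ and $v$, so it is a multiple of $[u,v,\cdot]$. Hence the sign of $[u,v,w]\,[a(u),a(v),a(w)]$ is the same for all $w$ that complete $u,v$ to a basis.

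By symmetry, this sign is unchanged when any one vector of a basis is replaced. Any two ordered bases are connected by such replacements, through a third basis in general position. Since $a(e_k)=e_k$, we obtain

$$[u,v,w]>0\quad\Longrightarrow\quad[a(u),a(v),a(w)]>0. \tag{2.5}$$

*Step 3: some points of continuity.* In this step subscripts denote coordinates. By (2.5), $a$ maps the open positive octant into itself. On the octant put $r=a_2/a_3$. Applying (2.5) with first vector $e_1$ shows that $u_2/u_3>v_2/v_3$ implies $r(u)>r(v)$. Therefore the intervals

$$I_t=\Big[\sup_{v_2/v_3<t}r(v),\ \inf_{v_2/v_3>t}r(v)\Big],\qquad t>0,$$

have disjoint interiors, and all but countably many are single points. If $I_t$ is a point, then $r$ is continuous at every $u$ in the octant with $u_2/u_3=t$. The same applies to $a_1/a_3$. Thus the continuity points of $a$ are dense in the octant.

*Step 4: continuity everywhere.* Let $u,v$ be independent, and let $w\in\operatorname{span}\{u,v\}\setminus\{0\}$ be a continuity point. Suppose that $u^{(n)}\to u$ and $a(u^{(n)})\to p$. Choose $z$ with $[u,v,z]>0$. For fixed $t\ne0$ and large $n$ we have $t[u^{(n)},v,w+tz]>0$. By (2.5), $t[p,a(v),a(w+tz)]\ge0$. Letting $t\to0$ from both sides gives

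$$[p,a(v),a(w)]=0. \tag{2.6}$$

Now let $u\neq0$ be arbitrary, and choose continuity points $w,w'$ with $[u,w,w']>0$. By (2.6), both $a(u)$ and every limit $p$ as above lie in the two planes

$$\operatorname{span}\{a(u+w),a(w)\},\qquad \operatorname{span}\{a(u+w'),a(w')\}.$$

These planes are distinct by Step 1, so $p=\pm a(u)$. By (2.5), $[p,a(w),a(w')]\ge0$ and $[a(u),a(w),a(w')]>0$, which excludes the minus sign. Hence $a$ is continuous on $F\setminus\{0\}$. Consequently (2.6) holds with $p=a(u)$ for all independent $u,v$ and all nonzero $w$ in their span.

*Step 5: linearity.* Let $u,v\in B^*$ be independent and $0\ne w\in\operatorname{span}\{u,v\}$. If $\varphi\in B^*$ annihilates $Au$ and $Av$, then Step 4, applied in a subspace containing $u,v,\varphi$, shows that it annihilates $Aw$. Thus $Aw\in\operatorname{span}\{Au,Av\}$.

By Step 1, $A$ preserves independence of pairs and triples. Taking $w=tu$ and two choices of $v$ now shows that $A(tu)\in\mathbb R\,Au$. So $A$ induces a map of projective spaces to which Lemma 2.4(1) applies. This gives $Au=\lambda(u)Tu$ with $T$ linear.

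The quadratic form $\langle u,Tu\rangle$ vanishes only at zero, so it has constant sign. Replacing $T$ by $-T$ if necessary, we make it positive. Then $\lambda(u)>0$ for $u\neq0$. $\square$

The next lemma supplies a method for nonsymmetric $T$. When $\gamma(F)=0$, all the weights $k_j$ equal one, and it is the usual method with constant stepsize.

**Lemma 2.7.** *Let $A$ be linearizable, and suppose that $|u|^2\ge c\|u\|^2$ on a subspace $F\subset B^*$, where $c>0$. Put $\sigma=1-2\gamma(F)/\pi$ and write $(1-z)^{-\sigma}=\sum_{j\ge0}k_jz^j$. Let $f$ be $L$-Lipschitz with subgradients in $F$, and let $\|x^0-\bar x\|\le R$ for some $\bar x\in S$. Then the $A$-sequence*

$$x^i=x^0-\alpha\sum_{j<i}k_{i-j}Tu^j,\qquad \alpha=\frac RL\,n^{-\sigma/2}, \tag{2.7}$$

*satisfies*

$$\min_{i<n}f(x^i)-f^*\le\Big(\frac4{\sigma c}+2\|T\|\Big)LR\,n^{-\sigma/2}.$$

**Proof.** We have $0<\sigma\le1$, $k_0=1$ and $k_j>0$. By convexity,

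$$f(x^i)-f^*\le\langle u^i,x^0-\bar x\rangle-\alpha\sum_{j\le i}k_{i-j}\langle u^i,Tu^j\rangle+\alpha|u^i|^2 .$$

Put $r=1-1/(4n)$ and $U(z)=\sum_{j<n}r^ju^jz^j$. Multiplying by $r^{2i}$ and summing gives

$$\sum_{i<n}r^{2i}\big(f(x^i)-f^*\big)\le R\|U(r)\|-\alpha Q+\alpha\|T\|L^2n. \tag{2.8}$$

Here, with $m$ the normalized measure on the unit circle,

$$Q=\sum_{j\le i<n}r^{2i}k_{i-j}\langle u^i,Tu^j\rangle=\int(1-rz)^{-\sigma}\,\big\langle\overline{U(z)},TU(z)\big\rangle\,dm(z).$$

Write $\zeta=1-rz$ and $|\arg\zeta|=\pi/2-\psi$. Then $\sin\psi\ge(1-r)/|\zeta|$. By (2.1), the argument of the integrand has absolute value at most

$$\sigma(\pi/2-\psi)+\gamma(F)=\pi/2-\sigma\psi .$$

Since $\sin\sigma\psi\ge\sigma\sin\psi$ and $|\zeta|\ge1-r$, the real part of the integrand is at least

$$\frac{\sigma(1-r)}{|\zeta|^{1+\sigma}}\,|U(z)|^2\ \ge\ \frac\sigma2(1-r)^{1-\sigma}\,\frac{1-r^2}{|1-rz|^2}\,|U(z)|^2 .$$

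The last fraction is the Poisson kernel at $r$. Jensen's inequality therefore yields

$$Q\ge\frac{\sigma c}2(4n)^{\sigma-1}\|U(r)\|^2 .$$

Maximizing over $\|U(r)\|$, we bound the right side of (2.8) by

$$\frac{2R^2n^{1-\sigma}}{\alpha\sigma c}+\alpha\|T\|L^2n.$$

As $r^{2i}\ge1/2$ for $i<n$, division by $n/2$ completes the proof. $\square$

Our lower bounds use the following version of the standard construction from [13].

**Lemma 2.8.** *Let $A$ be linearizable. Suppose that $u_1,\dots,u_{n+1}\in B^*$ satisfy $\langle u_k,Tu_j\rangle=0$ for $k>j$. Suppose also that $\langle u_k,x^0\rangle\ge\varepsilon>0$ for all $k$ and some unit vector $x^0$. Then $E_n(A)\ge\varepsilon/\max_k\|u_k\|$.*

**Proof.** Let

$$f(x)=\max\Big\{0,\ \max_k\langle u_k,x-x^0\rangle+\varepsilon\Big\},$$

so that $f^*=f(0)=0$. Where $f>0$, let the oracle return the active $u_k$ of least index.

Suppose that $i\le n$ and $u^0,\dots,u^{i-1}\in\{u_1,\dots,u_i\}$. At $x^i$, all pieces with index $k>i$ have the value $\varepsilon$. Hence $f(x^i)\ge\varepsilon$ and $u^i\in\{u_1,\dots,u_{i+1}\}$. Induction gives $f(x^n)\ge\varepsilon$. $\square$

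## 3. Unconstrained minimization

Here $C=B$. A problem is *polyhedral* if $f$ is a maximum of finitely many continuous affine functionals.

**Theorem 3.1.** *Let $\dim B\ge3$. A rule $A$ is linearizable if and only if every polyhedral problem has an $A$-sequence with $\inf_if(x^i)=f^*$.*

*If $A$ is not linearizable, there are $u_1,u_2,u_3$ and $\varphi\ne0$ in $B^*$ with the following property. For*

$$f(x)=\max\{0,\langle u_1,x\rangle,\langle u_2,x\rangle,\langle u_3,x\rangle\},\qquad f^*=0, \tag{3.1}$$

*and any oracle that returns the slope of an active piece, every $A$-sequence satisfies*

$$f(x^i)\ge\langle\varphi,x^i\rangle\ge\langle\varphi,x^0\rangle\quad\text{for all } i. \tag{3.2}$$

**Proof.** If $A$ is not linearizable, Lemma 2.6 gives a trap. Since $\varphi$ is a convex combination of the $u_k$, we have $f\ge\langle\varphi,\cdot\rangle$. The second inequality in (3.2) follows from (1.5) and (2.3).

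If $A$ is linearizable and $f$ is polyhedral and nonconstant, Lemma 2.7 applies with $F$ the finite-dimensional span of the slopes. Concatenating its runs for $n=1,2,\dots$, each restarted at $x^0$, gives the required sequence. $\square$

We come to the main result.

**Theorem 3.2.** *Let $\dim B\ge3$. For an arbitrary rule $A$, the following statements are equivalent.*

1. *Every problem has an $A$-sequence with a weak accumulation point in $S$.*
2. *Every problem has an $A$-sequence converging in norm to a point of $S$.*
3. *$E_n(A)\to0$.*
4. *$A$ is coercive.*

*A rule with these properties exists if and only if $B$ is isomorphic to a Hilbert space.*

**Proof.** Clearly (2) implies (1), and Lemma 2.7 shows that (4) implies (3). If $A$ is not linearizable, take $\langle\varphi,x^0\rangle>0$ in Theorem 3.1. All iterates then lie in a weakly closed half-space on which $f\ge\langle\varphi,x^0\rangle$, so (1) and (3) fail. From now on we may assume that $A$ is linearizable.

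*(3) implies (4).* Suppose that $A$ is not coercive, and put $N=n+1$. Choose pairwise $T$-orthogonal $e_1,\dots,e_N$ with $|e_k|=1$. Let $v_k=e_k-N^{-1}\sum_le_l$, so that $\langle v_k,Tv_j\rangle=\delta_{kj}-1/N$.

By (2.2), there is $u$, $T$-orthogonal to all the $e_k$, with $\|u\|=1$ and $|u|$ arbitrarily small. The functionals

$$u_k=u+\sqrt N\,|u|\,v_k$$

are pairwise $T$-orthogonal and arbitrarily close to $u$. Apply Lemma 2.8 with a unit vector that nearly norms $u$. It gives $E_n(A)=1$ for every $n$.

*(1) implies (4).* Suppose again that $A$ is not coercive. We use Mazur's construction of basic sequences (see [2]). Choose inductively unit functionals $u_k$, vectors $z_k=Tu_k/\|Tu_k\|$, and finite sets $\Psi_k$ of unit functionals such that

- $\max_{\psi\in\Psi_k}\langle\psi,z\rangle\ge\|z\|/2$ on $\operatorname{span}\{z_1,\dots,z_k\}$;
- for $j<k$, the functional $u_k$ is $T$-orthogonal to $u_j$, and $\Psi_j$ annihilates $z_k$;
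- $\langle u_k,z_k\rangle\le1/k$.

The second requirement confines $u_k$ to a closed subspace of finite codimension, so (2.2) lets us meet the third.

For a finite sum $z=\sum c_jz_j$, each initial partial sum has norm at most $2\|z\|$. Hence $|c_k|\le4\|z\|$. On the closed span $Z$ of the $z_j$ we therefore have

$$|\langle u_k,z\rangle|\le4\|z\|/k. \tag{3.3}$$

By the uniform boundedness principle, there is $x^0$ with $\sup_kk|\langle u_k,x^0\rangle|=\infty$. Let

$$f(x)=\sum_k2^{-k}\langle u_k,x\rangle^2 .$$

Its gradients lie in the closed span of the $u_k$. Since $T$ is bounded, every $A$-sequence stays in the weakly closed set $x^0+Z$. By (3.3), this set is disjoint from $S=\bigcap_k\ker u_k$. Thus (1) fails.

*(4) implies (2).* We use a nonsymmetric form of Haugazeau's outer approximation [7]. Put

$$K_i=\{x: f(x^j)+\langle u^j,x-x^j\rangle\le f^*\text{ for all }j<i\}\supset S .$$

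By Lemma 2.5, $B$ is isomorphic to a Hilbert space, and $b(x,y)=\langle T^{-1}x,y\rangle$ is bounded and coercive. Let $x^i\in K_i$ be the point given by Lemma 2.4(2), so that

$$b(x^i-x^0,y-x^i)\ge0\qquad(y\in K_i). \tag{3.4}$$

By Farkas' lemma, $T^{-1}(x^0-x^i)$ is a nonnegative combination of $u^0,\dots,u^{i-1}$. So $\{x^i\}$ is an $A$-sequence. Taking a fixed $y\in S$ in (3.4) shows that it is bounded.

Let $\bar x$ solve the same variational inequality on $K_\infty=\bigcap_iK_i$. By (3.4),

$$b(x^i-\bar x,x^i-\bar x)\le b(x^0-\bar x,x^i-\bar x).$$

All weak accumulation points of $\{x^i\}$ lie in $K_\infty$, so the right side has nonpositive upper limit. Hence $x^i\to\bar x$. Since $\bar x\in K_{i+1}$,

$$f(x^i)-f^*\le\langle u^i,x^i-\bar x\rangle\to0,$$

and so $\bar x\in S$.

The last assertion follows from Lemma 2.5(1) and the fact that the Riesz map of an equivalent Hilbert norm is coercive. $\square$

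**Corollary 3.3.** *Let $\dim B\ge3$, and let $A$ be a steepest descent rule, meaning that $\langle u,Au\rangle=\|u\|\,\|Au\|>0$ for $u\ne0$. If the norm of $B$ does not come from an inner product, then $A$ fails as in (3.1)–(3.2). In particular, no choice of stepsizes makes (1.3) convergent for all problems, even when $C=B$.*

**Proof.** Suppose that $A$ is linearizable. Take $v,w$ orthonormal for $(\cdot,\cdot)$, and put $u(t)=v\cos t+w\sin t$ and $N(t)=\|u(t)\|$. The steepest descent property gives $\|Tu(t)\|=1/N(t)$. Hence

$$N(s)\ge N(t)\langle u(s),Tu(t)\rangle=N(t)\big(\cos(s-t)-\omega(v,w)\sin(s-t)\big),$$

with equality at $s=t$. The Lipschitz function $N$ thus satisfies $N'=-\omega(v,w)N$ almost everywhere. Being periodic, it is constant. So $\|\cdot\|$ is proportional to $|\cdot|$ on every plane, and hence on $B^*$. Therefore $B$ is a Hilbert space. $\square$

We next estimate the speed of the rules that do converge.

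**Theorem 3.4.** *Let $B$ be infinite-dimensional, and let $A$ be a coercive rule with angle $\gamma$ and essential angle $\gamma_e$. There are constants $D_1,D_2>0$, depending on $A$, such that for all $n\ge1$*

$$D_1\,n^{-1/2+\gamma_e/\pi}\le E_n(A)\le D_2\,n^{-1/2+\gamma/\pi}.$$

*The upper bound is attained by the best iterate of the explicit method (2.7).*

**Proof.** The upper bound is Lemma 2.7. For the lower bound put $\tau=2\gamma_e/\pi\in[0,1)$ and $(1-z)^{-\tau}=\sum g_jz^j$. Let $G$ be the matrix of order $n+1$ with $G_{kj}=g_{j-k}$ for $j\ge k$ and $G_{kj}=0$ for $j<k$. We claim that there are $u_1,\dots,u_{n+1}\in B^*$ with

$$\langle u_k,Tu_j\rangle=G_{kj}. \tag{3.5}$$

If $\tau=0$, then $G$ is the identity, and we choose the $u_k$ pairwise $T$-orthogonal. Let $\tau>0$. For $0\ne\xi\in\mathbb C^{n+1}$,

$$\sum_{k,j}G_{kj}\bar\xi_k\xi_j=\int(1-z)^{-\tau}\Big|\sum_j\xi_jz^{-j}\Big|^2dm(z).$$

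This number lies in the open sector $|\arg|<\gamma_e$, since the integrand does almost everywhere. Thus the symmetric part of $G$ is positive definite. By the normal form of a skew form in an orthonormal basis, $G$ is congruent over $\mathbb R$ to a direct sum of blocks

$$(1)\qquad\text{and}\qquad\begin{pmatrix}1&t\\-t&1\end{pmatrix},\quad 0\le t<\tan\gamma_e .$$

Each block can be realized in any closed subspace $Y\subset B^*$ of finite codimension. This is clear for the block $(1)$. For the other, since $\gamma(Y)\ge\gamma_e$, there are $v,w\in Y$, orthonormal for $(\cdot,\cdot)$, with $\omega(v,w)>t$. Choose $w'\in Y$ with $|w'|=1$ that is $T$-orthogonal to both. For a suitable $\theta$, the pair $v$, $w\cos\theta+w'\sin\theta$ realizes the block. We realize the blocks in turn, each $T$-orthogonal to its predecessors, and undo the congruence. This proves (3.5).

Now let $\lambda$ be a probability vector. If $\tau>0$, the $g_j$ decrease, and Bernoulli's inequality gives

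$$g_n=\frac\tau n\prod_{l=1}^{n-1}\Big(1+\frac\tau l\Big)\ge\tau n^{\tau-1}.$$

Consequently

$$\Big|\sum_k\lambda_ku_k\Big|^2=\sum_{k\le j}g_{j-k}\lambda_k\lambda_j\ge\frac\tau2\,n^{\tau-1}.$$

If $\tau=0$, the same quantity is at least $1/(n+1)$.

The norms $|\cdot|$ and $\|\cdot\|$ are equivalent. Hence the distance from $0$ to $\operatorname{conv}\{u_k\}$ is at least $Dn^{(\tau-1)/2}$, with $D>0$ independent of $n$. Also $|u_k|=1$, so the norms $\|u_k\|$ are bounded independently of $n$. Since $B$ is reflexive, separation gives a unit vector $x^0$ with $\langle u_k,x^0\rangle\ge Dn^{(\tau-1)/2}$ for all $k$. Lemma 2.8 finishes the proof. $\square$

For the rotations of Example 2.3 the two bounds agree, so every exponent in $(0,1/2]$ occurs. For instance, a rotation by $\pi/4$ changes the best possible rate from $n^{-1/2}$ to $n^{-1/4}$.

**Remark 3.5.** For prescribed coefficients $\alpha_{ij}$, the failure in Theorem 3.1 does not depend on the choice of subgradients at kinks. Active slopes produce only countably many displacements $x^i-x^0$. So, for $x^0$ outside a countable union of hyperplanes, (3.1) is differentiable at every iterate.

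One may try to repair steepest descent by accumulating subgradients in $B^*$, as (1.2) does, but with a fixed discount $\beta\in(0,1)$:

$$y^i=\beta y^{i-1}+u^i,\qquad y^{-1}=0,\qquad x^{i+1}=x^i-\alpha_i\frac{J^*y^i}{\|y^i\|}. \tag{3.6}$$

No move is made if $y^i=0$. Call the stepsizes *regular* if they are positive, tend to zero, form an eventually convex sequence, and satisfy $\alpha_{i+1}/\alpha_i\to1$ and $\sum\alpha_i=\infty$. The sequences $(i+1)^{-s}$, $0<s\le1$, are regular.

**Theorem 3.6.** *Let $B$ be uniformly convex and uniformly smooth, with $\dim B\ge3$. Fix $\beta\in(0,1)$ and regular stepsizes. Iteration (3.6) gives $\inf_if(x^i)=f^*$ for all Lipschitz problems if and only if $B$ is a Hilbert space. In every other case there is a polyhedral problem with six pieces, differentiable at all the iterates, for which the iterates converge in norm to a point outside $S$.*

The proof uses a shrinking cycle of length three. Cycles are a familiar obstruction for momentum methods with constant stepsize [6, 12].

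**Proof.** Let $B$ be a Hilbert space and $\bar x\in S$. Suppose that $f$ is $L$-Lipschitz and $f(x^i)\ge f^*+\varepsilon$ for all $i$. Then, for large $i$,

$$\langle y^i,x^i-\bar x\rangle\ge\varepsilon-L\sum_{j\le i}\beta^{i-j}\|x^i-x^j\|\ge\varepsilon/2 .$$

Since $\|y^i\|\le L/(1-\beta)$, we get $\|x^{i+1}-\bar x\|^2\le\|x^i-\bar x\|^2-D\alpha_i+\alpha_i^2$ with $D>0$. This contradicts $\alpha_i\to0$ and $\sum\alpha_i=\infty$.

Now suppose that $B$ is not a Hilbert space.

*The triangle.* Apply Lemma 2.4(3) in $B^*$. A minimizer exists by reflexivity, and we translate it to the origin. Put $a_k=b_k/\|b_k\|$ and $d_k=J^*a_k$, with indices taken modulo 3. Then

$$d_0+d_1+d_2=0,\qquad 0\notin\operatorname{conv}\{a_0,a_1,a_2\}.$$

For $k\ne j$ we have $d_k\ne-d_j$, so strict convexity gives $\langle a_j,d_k\rangle>-1$. For fixed $j$ these two numbers sum to $-1$. Hence both lie in $(-1,0)$, and the matrix $(\langle a_j,d_k\rangle)$ equals $I-P$ with $P$ stochastic and irreducible.

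By the Perron–Frobenius theorem, the coefficients of a nontrivial relation among the $a_j$ would all have the same sign. This is impossible, so the $a_j$ are linearly independent.

Put $p_k=(d_k-d_{k-1})/3$ and $v_k=a_k-\beta a_{k-1}$, and let $g(x)=\max_k\langle v_k,x\rangle$. We have $d_k=p_k-p_{k+1}$ and

$$\langle a_k,p_k\rangle>\tfrac13>\langle a_{k+1},p_k\rangle>-\tfrac13>\langle a_{k-1},p_k\rangle .$$

Thus $g(p_k)>0$, and $v_k$ is the only slope of $g$ active at $p_k$.

*The trajectory.* For large $i$, define $x^i=\sum_{j\ge i}\alpha_jd_j$. Summation by parts gives

$$x^i=\alpha_ip_i-\sum_{j>i}(\alpha_{j-1}-\alpha_j)p_j=\alpha_i\big(p_i+o(1)\big).$$

Indeed, the differences $\alpha_{j-1}-\alpha_j$ decrease and the partial sums of the $p_j$ are bounded, so the last series is $O(\alpha_i-\alpha_{i+1})$.

Choose a multiple $N$ of 3 so large that, for $i\ge N$, the stepsizes strictly decrease, $g(x^i)>0$, and only $v_i$ is active at $x^i$. For $i<N$ put $x^i=x^{i+1}+\alpha_id_0$.

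Let $h_i=\langle a_0,x^i\rangle$ and $\theta=-\langle a_0,d_1\rangle\in(0,1)$. For $i\ge N$, the increment $h_{i+1}-h_i$ equals $-\alpha_i$, $\theta\alpha_i$ or $(1-\theta)\alpha_i$, according as $i\equiv0$, $1$ or $2$. So the local maxima $h_{3l}$ strictly decrease and the local minima $h_{3l+1}$ strictly increase. It follows that the $h_i$ with $i\ge N+2$ lie in a compact subinterval of $(h_{N+1},h_N)$. Also $h_i>h_N$ for $i<N$.

*The functional.* For large $K$ put $K'=K(1+\beta+\dots+\beta^N)$ and

$$\ell_0(x)=g(x^N)+1+K\langle a_0,x-x^N\rangle,$$

$$\ell_1(x)=\langle v_1,x\rangle+1-\beta(K'-1)\langle a_0,x-x^{N+1}\rangle .$$

By the bounds on $h_i$, for $K$ large enough the only active piece of $\max\{g,\ell_0,\ell_1\}$ is $\ell_0$ at $x^0,\dots,x^N$, then $\ell_1$ at $x^{N+1}$, and then $v_i$ at $x^i$ for $i\ge N+2$. Moreover $\ell_0(0),\ell_1(0)<0$.

By independence there is $w$ with $\langle a_k,w\rangle=-1$ for all $k$. All five pieces are negative at small positive multiples of $w$. Hence, for small $\varepsilon>0$, the functional

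$$f=\max\{g,\ell_0,\ell_1,-\varepsilon\}$$

attains the minimum $-\varepsilon$, while $f(0)=0$ and $f(x^i)>0$ for all $i$.

Run (3.6) for this $f$ from $x^0$. For $i\le N$, $y^i$ is a positive multiple of $a_0$, and $y^N=K'a_0$. The slope of $\ell_1$ is $a_1-\beta K'a_0$, so $y^{N+1}=a_1$. From then on, $y^i=\beta a_{i-1}+v_i=a_i$. The iterates are therefore the points $x^i$ constructed above, and they converge to $0\notin S$. $\square$

**Example 3.7.** In an infinite-dimensional space $L^p$, $1<p<\infty$, $p\ne2$, iteration (3.6) fails for all nonnegative stepsizes at once. Let $q$ be the conjugate exponent. Take disjointly supported unit vectors $e_1,\dots,e_n\in L^q$, and let $e=\sum e_k$. Put

$$u_k=\frac{2e}n-e_k\quad(q>2),\qquad u_k=e_k-\frac e{2n}\quad(q<2).$$

Let $f=\max\{0,\max_k\langle u_k,\cdot\rangle\}$, with an oracle returning active slopes. Averaging the $u_k$ gives $f\ge\langle e,\cdot\rangle/(2n)$.

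As long as $f$ stays positive, $y^i$ is a positive multiple of $\sum\lambda_ku_k$, where $\lambda$ is a probability vector with $\max_k\lambda_k\ge1-\beta$. For $q<2$ we also have $\sum_k\lambda_k^{q-1}\le D:=\sum_{l\ge0}\beta^{l(q-1)}$. Write $\psi(t)=|t|^{q-1}\operatorname{sgn}t$. Then $\langle e,J^*y^i\rangle$ has the sign of

$$\sum_k\psi(2/n-\lambda_k)\le n(2/n)^{q-1}-\psi(1-\beta-2/n)\qquad(q>2),$$

$$\sum_k\psi\big(\lambda_k-1/(2n)\big)\le2D-n(2n)^{1-q}\qquad(q<2).$$

The second line uses $\psi(s-t)\le2s^{q-1}-t^{q-1}$ for $s,t\ge0$. Both bounds are negative for large $n$. So, if $\langle e,x^0\rangle>0$, induction gives $f(x^i)\ge\langle e,x^0\rangle/(2n)>f^*$ for all $i$.

## 4. Constrained minimization

Corollary 3.3 disposes of (1.3). Iteration (1.4) needs a different argument, because for $C=B$ it coincides with the convergent method (1.2). Any failure must come from the metric projection.

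**Theorem 4.1.** *Let $B$ be a uniformly convex and uniformly smooth space of dimension at least three that is not a Hilbert space. There are a closed half-line $C$ and a Lipschitz convex functional $f$, with a unique minimizer on $C$, that have the following property. For every positive nonincreasing sequence $\{\alpha_i\}$, there are $x^0\in C$ and a choice of subgradients for which (1.4) gives $f(x^i)>f^*+1$ for all $i$.*

**Proof.** By Lemma 2.4(4), there are unit vectors $w,h$ with $\langle Jh,w\rangle=0$ and $\langle Jw,h\rangle<0$. Let $C=\{tw:t\ge-1\}$. The first relation implies

$$P_C[t(w+sh)]=tw\qquad(t>0,\ s\in\mathbb R). \tag{4.1}$$

Put $v_s=Jw-J(w+sh)$. By the second relation, there is $s_0>0$ such that

$$\langle v_s,w\rangle\ge1-\|w+sh\|>0\qquad(0<s\le s_0).$$

Since $J$ is continuous, we may also assume that $r:=\|v_{s_0}\|\le1$. The set

$$\Sigma=\{s\in(0,s_0]: r/2\le\|v_s\|\le r\}$$

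is compact, and $\|v_s\|$ takes every value in $[r/2,r]$ on it. Define

$$W=\{Jw\}\cup\{v_s/\langle v_s,w\rangle: s\in\Sigma\},\qquad f(x)=\max_{u\in W}\langle u,x\rangle .$$

The set $W$ is compact, so $f$ is Lipschitz. We have $f(tw)=t$ and $W\subset\partial f(tw)$. In particular $f^*=-1$.

Start at $x^0=t_0w$ with $t_0\ge\alpha_0/r$. We maintain $x^i=t_iw$ with $t_i\ge\alpha_i/r$. There are two cases.

1. If $t_i\le2\alpha_i/r$, choose $s\in\Sigma$ with $\|v_s\|=\alpha_i/t_i$, and use the subgradient $v_s/\langle v_s,w\rangle$. The point to be projected is $J^*(t_iJw-t_iv_s)=t_i(w+sh)$. By (4.1), $t_{i+1}=t_i$.
2. If $t_i>2\alpha_i/r$, use the subgradient $Jw$. Then $t_{i+1}=t_i-\alpha_i\ge\alpha_i/r$.

In both cases $t_{i+1}\ge\alpha_{i+1}/r$. Hence $f(x^i)=t_i>0$ for all $i$. $\square$

By contrast, Theorem 4.1 of [1] gives $\liminf_i f(x^i)=f^*$ for (1.2) with every choice of subgradients, under the stepsize rule of that paper. In dimension at least three, the metric projection can therefore replace the generalized one in that theorem only in Hilbert spaces, where (1.2) and (1.4) coincide.

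## 5. Concluding remarks

In dimension at least three, no method of the form (1.5) with a fixed rule reproduces the conclusions of [1] unless the space is isomorphic to a Hilbert space. For methods built from the given norm, Corollary 3.3 and Theorems 3.6 and 4.1 require the norm itself to be Hilbertian.

The restriction on the dimension is needed in Lemma 2.6. In a smooth strictly convex plane, the set $\{u:\langle\varphi,J^*u\rangle\le0\}$ is a half-plane that does not contain $\varphi$. So $J^*$ has no trap there, whatever the norm.

Two questions remain open.

1. The bounds of Theorem 3.4 differ when $\gamma_e<\gamma$. Is the true exponent always $1/2-\gamma_e/\pi$?
2. Our classification concerns a fixed rule. Which spaces admit a uniform rate when the rule may change with the iteration number?
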